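\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\nn}{\nonumber}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\begin{center}
{\Large \bf The Number of Rounds Needed in Source-Type Models for Secret Key and Private Key Generation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The problem of generating keys for several groups of terminals at once, from correlated sources and public discussion of unlimited rate, is considered. Each key is concealed from an eavesdropper and from the coalition of all terminals outside its group. For the three-terminal model with one secret key (SK) and one private key (PK), Zhang, Lai, Liang and Wang showed that a single round of simultaneous messages attains the capacity region. In this paper, all families of groups with this property are determined. One round suffices for every finite source if and only if the family consists of one group, or of two nested groups that differ in one terminal. For every other family and every $r\ge1$, there is a finite source for which $r+1$ rounds achieve strictly more than $r$ rounds. This covers the two-PK model of Ye and Narayan, and the SK-PK model with two terminals excluded from the PK. The families for which one round suffices are also exactly those whose capacity region is determined by the joint entropies of the source. The main technique is a source in which a chain of pointers is mixed with key material, so that revealing a pointer early leaks a key.
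\end{abstract}

\section{Introduction}\label{sec:intro}

Secret key generation from correlated sources by public discussion goes back to \cite{AC93,Maurer93}. For any number of terminals, Csisz\'ar and Narayan \cite{CN04} found the largest rate of one key that is shared by a group and concealed from the other terminals, which cooperate in the discussion. Their solution has two notable features. The capacity depends on the source only through its joint entropies, and it is attained without interaction, each terminal sending one function of its own observation.

Ye and Narayan began the study of several simultaneous keys, and pointed to the general model in which any subset of terminals may ask for a private key \cite{YN05}. They treated two three-terminal instances. In the first \cite{YN05}, all terminals share an SK, and two of them share a PK concealed from the third. Zhang, Lai, Liang and Wang \cite{ZLLW14} completed the capacity region of this model, and both features survive: the region is given by entropies, and although arbitrary interaction is allowed, the optimal scheme uses none. In the second instance \cite{YN04}, one terminal shares a PK with each of the other two, and the bounds of \cite{YN04} meet under special conditions on the source. Later work includes cellular models with a helper \cite{ZLLS17} and many-to-one networks with clearance levels \cite{CY17}. It is natural to ask how far the phenomenon in \cite{ZLLW14} extends. For which families of groups does one round suffice, and how many rounds do the others need?

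Interaction is known to matter in neighboring problems. With a limit on the discussion rate, it can help in key generation \cite{Tyagi13}, and pointer-chasing sources give round hierarchies \cite{BGGS19,GS20}. It also helps against a passive eavesdropper with side information \cite{Maurer93}. Closest in spirit to this paper are the single-instance round hierarchies of Kushilevitz \cite{Kush92} for private computation, and of Chitambar and Hsieh \cite{CH17} for extracting a key against a passive eavesdropper. These results do not settle our question. Here the discussion rate is unlimited, coding over long blocks is allowed, and every party with side information is a terminal that may publish what it knows.

Our main contribution is a dichotomy. Either the family is a single group or has the form of the SK-PK model, namely a group together with the same group less one terminal, and then one round suffices. Or else, for every $r$, the $(r+1)$-st round enlarges the region of some finite source. In particular, no scheme whose number of rounds is fixed independently of the source can solve the two-PK problem of \cite{YN04}. The one-round half extends the methods of \cite{CN04,ZLLW14} fairly directly, and the technical challenge lies in the other half. We also show that the same dichotomy decides whether entropies determine the region. Sun \cite{Sun20} observed a similar failure of entropies in secure groupcast.

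Section \ref{sec:model} describes the model, and Section \ref{sec:main} states the results. Section \ref{sec:simple} treats the families for which one round suffices. Sections \ref{sec:case12} and \ref{sec:case3} prove the separation between $r$ and $r+1$ rounds, and Section \ref{sec:entropy} proves the statement on entropies. Section \ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

The terminals form the set $[m]=\{1,\dots,m\}$. A {\em source} is a tuple $(X_1,\dots,X_m)$ of random variables with finite alphabets. We write $X_U=(X_i)_{i\in U}$, and call $(H(X_U))_{U\subseteq[m]}$ the {\em entropy vector}. Terminal $i$ observes its component $X_i^n$ of $n$ i.i.d.\ repetitions of the source. It also holds a finite-valued private random variable $\Omega_i$, and these variables are independent of each other and of the source. Logarithms are binary, and $h$ is the binary entropy function.

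The discussion proceeds in rounds. In round $t$, each terminal $i$ broadcasts a message $F_{t,i}$, which is a function of $X_i^n$, $\Omega_i$ and the transcript $F^{t-1}$ of the earlier rounds. There is no rate constraint. The eavesdropper sees only the complete transcript $\bF$.

A {\em group} is a subset of $[m]$ with at least two elements. A {\em key structure} $\cA$ is a nonempty family of groups.

\begin{definition}\label{def:ach}
A tuple $(R_A)_{A\in\cA}$ is achievable if there are protocols, one for each $n$, with keys $K_A\in\cK_A$ such that the following hold for every $A\in\cA$ as $n\to\infty$.

$\bullet$ Each $i\in A$ computes from $(X_i^n,\Omega_i,\bF)$ an estimate that equals $K_A$ with probability tending to one.

$\bullet$ The key has rate $R_A$, is nearly uniform, and is concealed from the terminals outside $A$:
\[
\frac1n\log|\cK_A|\to R_A,\qquad \frac1n H(K_A|X_{A^c}^n,\bF)\to R_A .
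\]
\end{definition}

\begin{definition}
The capacity region $\cR$ is the set of achievable tuples, where the number of rounds may grow with $n$. The region $\cR_r$ is the set of tuples achievable with at most $r$ rounds.
\end{definition}

These regions are closed and convex. As in \cite{ZLLW14}, secrecy is in the weak sense. In that paper the terminals take turns within a round. One such round fits into $m$ of ours, so the two conventions agree on whether a bounded number of rounds suffices.

We will often use the standard inequality
\begin{equation}\label{eq:basic}
H(K|T)\le H(K|U,T)+H(K|V,T)+I(U;V|T),
\end{equation}
together with the following properties of protocols.

\begin{lemma}\label{le:protocol}
(i) Given $(X_{[m]}^n,F^{t-1})$, the messages $F_{t,1},\dots,F_{t,m}$ are independent, and the conditional law of $F_{t,i}$ depends only on $(X_i^n,F^{t-1})$.

(ii) For protocols as in Definition \ref{def:ach}, $H(K_A|X_i^n,\bF)=o(n)$ for every $i\in A$.
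\end{lemma}
\begin{proof} See Appendix \ref{app:a}. \end{proof}

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

The SK-PK model is the structure $\{\{1,2,3\},\{1,2\}\}$. Write its source as $(X,Y,Z)$ and its rates as $(R_S,R_P)$.

\begin{theorem}\cite{YN05,ZLLW14}\label{th:known}
The SK-PK capacity region is attained in one round, and consists of the nonnegative pairs satisfying
\begin{align*}
&R_S\le I(Z;XY),\qquad R_P\le I(X;Y|Z),\\
&R_S+R_P\le\min\{I(X;YZ),I(Y;XZ)\},\\
&2R_S+R_P\le H(X)+H(Y)+H(Z)-H(X,Y,Z).
\end{align*}
\end{theorem}

We call a key structure {\em simple} if it is $\{B\}$, or $\{B,B\cup\{v\}\}$ for a terminal $v\notin B$. Three groups cannot be pairwise nested with differences of exactly one terminal. Hence a structure that is not simple contains two groups $A$ and $B$ that fall in one of three cases:

{\bf case 1}: $A\cap B$, $A\setminus B$ and $B\setminus A$ are all nonempty;

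{\bf case 2}: $A\cap B=\emptyset$;

{\bf case 3}: $B\subset A$ and $|A\setminus B|\ge2$.

\noindent The smallest instance of case 1 is the two-PK model \cite{YN04}. The smallest instance of case 3 is the SK-PK model with a second terminal excluded from the PK.

\subsection{Main Theorem}

\begin{theorem}\label{th:main}
For a key structure $\cA$, the following are equivalent.

(a) $\cA$ is simple.

(b) $\cR_1=\cR$ for every source.

(c) There is an $r$ such that $\cR_r=\cR$ for every source.

(d) Any two sources with the same entropy vector have the same region $\cR$.

\noindent Moreover, if $\cA$ is not simple, then for every $r\ge1$ there is a source with $\cR_r\subsetneq\cR_{r+1}$.
\end{theorem}

The theorem follows from three propositions. For a vector $\rho$, write $\rho(U)=\sum_{i\in U}\rho_i$.

\begin{proposition}\label{pr:simple}
Let $\cA=\{A,B\}$ with $A=B\cup\{v\}$. Put $O=A^c$ and $g(U)=H(X_U|X_O)$. Then $\cR=\cR_1$ is the set of nonnegative $(R_A,R_B)$ for which some $\rho\in\mathbb R^B$ satisfies
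\begin{align}
\rho(U)&\le\min\{g(U\cup\{v\})-g(\{v\}),\ g(U)-R_A\}-R_B,\quad \emptyset\ne U\subseteq B,\label{eq:lp1}\\
\rho(B)&=g(A)-g(\{v\})-R_B.\label{eq:lp2}
\end{align}
\end{proposition}

\begin{proposition}\label{pr:rounds}
Let $\cA=\{A,B\}$ be in case 1, 2 or 3, and let $r\ge1$. There are a source and a rate pair that is not in $\cR_r$, but is achieved in $r+1$ rounds with $n=1$, no error and perfect secrecy.
\end{proposition}

\begin{proposition}\label{pr:twins}
Let $\cA=\{A,B\}$ be in case 1, 2 or 3. There are two sources with the same entropy vector whose capacity regions are as follows. In cases 1 and 2, they are $[0,1]^2$ and $\{R_A+R_B\le1\}$. In case 3, with $p=|B|$, they are $[0,p]\times[0,1]$ and $\{R_B\le1,\ R_A+(p-1)R_B\le p\}$. All rates are nonnegative.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
Proposition \ref{pr:simple} shows that (a) implies (b) and (d). The single group $\{B\}$, solved in \cite{CN04}, is covered by adding a terminal $v$ with a constant observation and taking $R_A=0$. Clearly (b) implies (c). If $\cA$ is not simple, choose $A,B\in\cA$ in one of the three cases and set all other rates to zero. The resulting slices of $\cR$ and $\cR_r$ are the regions of $\{A,B\}$. Proposition \ref{pr:rounds} then gives the last assertion and rules out (c), and Proposition \ref{pr:twins} rules out (d).
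\end{proof}

We next outline the idea behind Proposition \ref{pr:rounds}. Two terminals each hold a sequence of boxes. A box contains a key word and an open word, in an order that its holder does not know. The order is given by a pointer bit in the previous box of the other terminal. Publishing the pointers one level per round costs nothing. The proof shows that if the discussion leaks nothing about the key words even when the open data are given, then it cannot advance faster than this.

In case 3, the excluded terminals can be given the open data from the start, because the SK prevents them from publishing it. In case 1 this is not possible, since a terminal that knew the pointers could publish them. We prove instead that every protocol with the target rates must let both holders learn the pointers, whatever keys it chooses.

\section{Proof for Simple Structures}\label{sec:simple}

In this section we prove Proposition \ref{pr:simple}. Let $T_0=X_O^n$ and $T_1=(X_v^n,X_O^n)$.

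\underline{Converse}: We adapt the rate assignment of \cite{CN04}. List all messages in order as $M_1,M_2,\dots$, with senders $i(1),i(2),\dots$. For $i\in B$, put
\[
n\rho_i=\sum_{s:\,i(s)=i}I(M_s;X_i^n|M^{s-1},T_1)+H(X_i^n|K_B,\bF,T_1,X^n_{B\cap[i-1]}).
\]
Let $\emptyset\ne U\subseteq B$ and $T\in\{T_0,T_1\}$. If $i(s)\in U$, Lemma \ref{le:protocol}(i) shows that the $s$-th summand is at most $I(M_s;X_U^n|M^{s-1},T)$. Therefore
\begin{equation}\label{eq:rho}
n\rho(U)\le I(\bF;X_U^n|T)+H(X_U^n|K_B,\bF,T_1).
\end{equation}
Equality holds for $U=B$ and $T=T_1$, because messages sent from outside $B$ contribute nothing to $I(\bF;X_B^n|T_1)$.

By Lemma \ref{le:protocol}(ii), both keys are determined up to entropy $o(n)$ by $(X_U^n,\bF)$, and so is $K_A$ by $(T_1,\bF)$. In particular,
\[
H(K_A,K_B|\bF,T_0)\ge H(K_A|\bF,T_0)+H(K_B|\bF,T_1)-o(n)=n(R_A+R_B)-o(n).
\]
The last term of \eqref{eq:rho} thus satisfies
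\begin{align*}
H(X_U^n|K_B,\bF,T_1)&=H(X_U^n|\bF,T_1)-nR_B+o(n),\\
H(X_U^n|K_B,\bF,T_1)&\le H(X_U^n|K_A,K_B,\bF,T_0)+o(n)\\
&\le H(X_U^n|\bF,T_0)-n(R_A+R_B)+o(n).
\end{align*}
Substituting these into \eqref{eq:rho}, with $T=T_1$ and $T=T_0$ respectively, gives \eqref{eq:lp1} and \eqref{eq:lp2} up to $o(1)$. The vectors $\rho$ are bounded, and any limit point satisfies both conditions.

\underline{Codebook Generation}: Conversely, let $\rho$ satisfy \eqref{eq:lp1} and \eqref{eq:lp2}. Put $\rho_v=g(\{v\})-R_A$. Then
\begin{equation}\label{eq:all}
\rho(U)\le g(U)-R_A-R_B\quad\text{for all }U\subseteq A\text{ that meet }B,
\end{equation}
with equality for $U=A$. Subtracting, we find for $i\in B$ and $U\subseteq A\setminus\{i\}$ that
\begin{equation}\label{eq:sw}
\rho(U)\ge g(A)-g(A\setminus U)=H(X_U|X_{U^c}).
\end{equation}
Since $|B|\ge2$, all $\rho_j$ are nonnegative. Fix $\eta>0$ and $i_0\in B$. Bin each $X_j^n$, $j\in A$, at random at rate $\rho_j+\eta$. Independently, bin $X_v^n$ at rate $R_A$ and $X_{i_0}^n$ at rate $R_B$. Let $\cC$ denote the codebook.

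\underline{Transmission and Key Generation}: In a single round, the terminals in $O$ publish their observations and each $j\in A$ publishes its first bin index. By \eqref{eq:sw} and the Slepian--Wolf theorem \cite{SW73}, every terminal in $B$ recovers all observations with vanishing error probability. The keys $K_A$ and $K_B$ are the second indices of $X_v^n$ and $X_{i_0}^n$.

\underline{Analysis of Secrecy}: We use a multiterminal form of \cite[Lemma 1]{ZLLW14}.

\begin{lemma}\label{le:bin}
Let $(X_I,T)$ be a finite source, and let $\beta_I$ be the indices given by independent random binnings of $X_i^n$, $i\in I$, at rates $\sigma_i$. If $\sigma(U)\le H(X_U|T)+\gamma$ for all $U\subseteq I$, then $H(\beta_I|T^n,\cC)\ge n(\sigma(I)-\gamma)-o(n)$.
\end{lemma}
\begin{proof} See Appendix \ref{app:b}. \end{proof}

First apply the lemma with $I=B$ and side information $T_1$ to the published indices together with $K_B$. By \eqref{eq:lp1}, its hypothesis holds with $\gamma=m\eta$. Subtracting the rate of the published indices gives
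\[
H(K_B|\bF,T_1,\cC)\ge n(R_B-m\eta)-o(n).
\]
Next apply it with $I=A$ and side information $T_0$ to the published indices together with $K_A$. The hypothesis follows from \eqref{eq:all} and the choice of $\rho_v$, and we obtain
\[
H(K_A|\bF,T_0,\cC)\ge n(R_A-m\eta)-o(n).
\]

\underline{Existence of a Codebook}: The error probability and the two deficits $\log|\cK_A|-H(K_A|\bF,T_0)$ and $\log|\cK_B|-H(K_B|\bF,T_1)$ are nonnegative functions of the codebook. By Markov's inequality, some codebook keeps each within four times its mean. Letting $\eta\to0$ slowly with $n$ completes the proof.

\section{Round Separation for Cases 1 and 2}\label{sec:case12}

Subsection \ref{ssec:tech12} proves Proposition \ref{pr:rounds} for these two cases, and Subsection \ref{ssec:int12} explains the design informally. The construction and Lemma \ref{le:lock} are also used for case 3.

\subsection{Technical Proof}\label{ssec:tech12}

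\underline{Source Construction}: Fix integers $J\ge1$ and $N\ge2$, and put $\nu=JN$. Take the following independent uniform variables:

$\bullet$ pointer bits $y=(y_0,\dots,y_{J-1})$ and $z=(z_0,\dots,z_{J-1})$;

$\bullet$ key words $k=(k_1,\dots,k_J)$ and $k'=(k'_1,\dots,k'_J)$, each word having $N$ bits;

$\bullet$ shared words $b=(b_1,\dots,b_J)$, where $b_J$ has $N$ bits and the others have $N-1$ bits.

\noindent Put $L=(y,z)$ and $W=(L,b)$. Let $u$ be a further independent uniform string of the same length as $W$. It will be observed only in case 3.

The {\em open words} are $c_j=(y_j,b_j)$ and $c'_j=(z_j,b_j)$ for $1\le j<J$, and $c_J=c'_J=b_J$. For $1\le j\le J$, the {\em boxes} $P_j$ and $Q_j$ are the ordered pairs of $N$-bit words defined by
\begin{align*}
P_j[z_{j-1}]&=k_j, & P_j[1-z_{j-1}]&=c_j,\\
Q_j[y_{j-1}]&=k'_j, & Q_j[1-y_{j-1}]&=c'_j.
\end{align*}
Finally, let
\[
Y=(y_0,P_1,\dots,P_J),\qquad Z=(z_0,Q_1,\dots,Q_J).
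\]
The variables $(Y,z)$, $(Y,L)$ and $(k,W)$ determine one another, and so do $(Z,y)$, $(Z,L)$ and $(k',W)$. We sort the variables into independent {\em levels}
\[
\Lambda_0=(u,y_0,z_0),\qquad \Lambda_j=(k_j,k'_j,c_j,c'_j)\quad(1\le j\le J),
\]
and write $\Lambda$ for all of them.

For the present two cases, take $J=r+1$. In case 1, the terminals in $A\setminus B$ observe $Y$, those in $B\setminus A$ observe $Z$, and those in $A\cap B$ observe $(k,k')$. In case 2, one terminal of $A$ observes $Y$ and the others observe $k$, while one terminal of $B$ observes $Z$ and the others observe $k'$. Terminals outside $A\cup B$ observe constants. The target pair is $(R_A,R_B)=(\nu,\nu)$.

\underline{Transmission and Key Generation}: In round 1, a holder of $Y$ publishes $y_0$ and a holder of $Z$ publishes $z_0$. For $1\le j<J$, they use the bits published in round $j$ to open $P_j$ and $Q_j$, and publish $y_j$ and $z_j$ in round $j+1$. After $J=r+1$ rounds, the transcript is $L$ and all boxes can be opened. Set $K_A=k$ and $K_B=k'$. The transcript and the observations outside $A$ are functions of $(k',W)$, so $K_A$ is perfectly secret. By symmetry, so is $K_B$.

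\underline{Conventions for the Converse}: We show that the target is not in $\cR_r$ once $N$ is large. Suppose instead that it is in $\cR_r$ for infinitely many $N$, and fix a sequence of $r$-round protocols for each such $N$. From now on every source symbol stands for its $n$ repetitions, and $o(n)$ refers to fixed $N$.

A nonnegative quantity $a$, depending on $N$ and $n$, is {\em negligible} if there is a $\kappa>0$ such that
\[
\limsup_{n\to\infty}a/n\le 2^{-\kappa N}
\]
for all large $N$ under consideration. Here $m$, $r$ and $J$ are fixed. Negligibility is preserved by finite sums and by factors polynomial in $N$. If $a$ is negligible, then so are $\sqrt{na}$ and, when $a\le n$, the quantity $nh(a/n)$. We write $\varepsilon$ for any negligible quantity.

\underline{The Pointers Must Be Learned}: By Lemma \ref{le:protocol}(ii) and Definition \ref{def:ach}, in both cases the key $K=K_A$ satisfies
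\begin{equation}\label{eq:K}
H(K|k,k',\bF)=o(n),\quad H(K|Y,\bF)=o(n),\quad H(K|Z,\bF)\ge n\nu-o(n).
\end{equation}
The key $K_B$ satisfies the same relations with $Y$ and $Z$ exchanged.

\begin{lemma}\label{le:force}
The quantities $a=H(L|Y,\bF)+H(L|Z,\bF)$ and $I(\bF;k,k'|W)$ are negligible.
\end{lemma}

\begin{proof}
We first bound the leakage in terms of $a$. By \eqref{eq:K}, and since $(k',W)$ is equivalent to $(Z,L)$,
\[
H(k|k',W,\bF)\ge H(K|Z,L,\bF)-o(n)\ge n\nu-H(L|Z,\bF)-o(n).
\]
Together with the symmetric bound, this gives
\begin{equation}\label{eq:leak}
I(k;k',W,\bF)+I(k';k,W,\bF)\le a+o(n).
\end{equation}
Hence $I(\bF;k,k'|W)\le a+o(n)$, and it remains to show that $a$ is negligible.

The key $K$ is nearly equivalent to $k$ given $\bF$. Indeed, $Y$ is a function of $(k,W)$, so \eqref{eq:basic}, \eqref{eq:K} and \eqref{eq:leak} give
\begin{align}
H(K|k,\bF)&\le H(K|k,k',\bF)+H(K|k,W,\bF)+I(k';W|k,\bF)\le a+o(n),\label{eq:e1}\\
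H(k|K,\bF)&=H(k|\bF)+H(K|k,\bF)-H(K|\bF)\le a+o(n).\label{eq:e2}
\end{align}

Now draw $\hat z$ from the conditional law of $z$ given $(Y,\bF,K)$, conditionally independently of everything else. The block $Y$ contains $nJ$ boxes. Let $\hat k$ consist of the words that $\hat z$ selects from them, just as $z$ selects $k$. Then $(\hat k,K,\bF)$ has the same law as $(k,K,\bF)$. Let $D$ be the set of boxes on which $\hat z$ and $z$ disagree. On these boxes $\hat k$ consists of open words, so its restriction $\hat k_D$ is a function of $(W,D)$.

We have three bounds. By \eqref{eq:e1} and \eqref{eq:e2},
\[
H(\hat k_D|k,\bF,D)\le H(K|k,\bF)+H(\hat k|K,\bF)\le2a+o(n).
\]
By \eqref{eq:leak},
\[
I(\hat k_D;k|\bF,D)\le I(W;k|\bF)+H(D)\le a+H(D)+o(n).
\]
Finally, $H(\hat k|\bF)=H(k|\bF)\ge n\nu-a-o(n)$ by \eqref{eq:leak}, and each word outside $D$ has $N$ bits. Hence
\[
H(\hat k_D|\bF,D)\ge H(\hat k|\bF,D)-N(nJ-\mE|D|)\ge N\mE|D|-a-H(D)-o(n).
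\]
The first two left-hand sides add up to the third, and so
\begin{equation}\label{eq:D}
N\mE|D|\le4a+2H(D)+o(n).
\end{equation}
On the other hand, $L$ is a function of $(Y,z)$. Thus
\begin{equation}\label{eq:D2}
H(L|Y,\bF)\le H(z|Y,\bF,K)+o(n)=H(z|Y,\bF,K,\hat z)+o(n)\le H(D)+o(n).
\end{equation}

Put $d_Y=\mE|D|/(nJ)$, so that $H(D)\le nJh(d_Y)$. Define $d_Z$ in the same way from $Z$ and $K_B$, and let $d=(d_Y+d_Z)/2$. By \eqref{eq:D2}, its counterpart for $Z$ and the concavity of $h$,
\[
a\le2nJh(d)+o(n).
\]
Averaging \eqref{eq:D} with its counterpart then gives $Nd\le10h(d)+o(1)$. Since $h(d)\le d\log(e/d)$, every limit point of $d$ as $n\to\infty$ is at most $e\,2^{-N/10}$. Therefore $a$ is negligible.
\end{proof}

\underline{One Level per Round}: The next lemma is stated generally enough to cover case 3. Its proof uses Marton's inequality \cite{Marton86} in the following form. Any random $S\in\{0,1\}^q$ can be coupled with a uniform $S'\in\{0,1\}^q$ so that their expected Hamming distance is at most $\sqrt{q(q-H(S))}$.

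\begin{lemma}\label{le:lock}
Let $1\le r\le J$. Consider $r$-round protocols for which $I(\bF;k,k'|W,u)$ is negligible and all observations are functions of $\Lambda$. Suppose that each terminal $i$ either observes a function of one of
\[
(Y,k',u),\qquad (Z,k,u),\qquad (k,k',u),
\]
or has $I(F_{t,i};\Lambda|F^{t-1})$ negligible for every $t$. Then $I(\bF;\Lambda_{\ge r}|\Lambda_{<r})$ is negligible.
\end{lemma}

\begin{proof}
Let $\Delta_t=I(F^t;\Lambda_{\ge t}|\Lambda_{<t})$, so that $\Delta_0=0$. Let $1\le t\le r$, and assume that $\Delta_{t-1}$ is negligible. By the chain rule and the conditional independence in Lemma \ref{le:protocol}(i),
\begin{equation}\label{eq:step}
\Delta_t\le\Delta_{t-1}+\sum_{i=1}^m I(F_{t,i};\Lambda_{\ge t}|\Lambda_{<t},F^{t-1}).
\end{equation}
We show that each summand is negligible. Write $M=F_{t,i}$.

The summand is at most $I(M;\Lambda|F^{t-1})$, which handles terminals of the last kind. If terminal $i$ observes a function of $(k,k',u)$, then by Lemma \ref{le:protocol}(i) the summand is at most
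\[
I(M;k,k'|u,F^{t-1})\le I(\bF;k,k'|u)\le I(\bF;k,k'|W,u).
\]
By symmetry, it remains to treat a terminal that observes a function of $(Y,k',u)$.

Let $C$ be $\Lambda_{<t}$ with the pointer $z_{t-1}$ removed. Let $P=(P_t,\dots,P_J)$, which consists of $q=n(J-t+1)$ boxes, and let $S=(z_{t-1},\dots,z_{J-1})\in\{0,1\}^q$ be their pointers. Write $P[S]$ for the words selected by $S$, and $\bar S$ for the complement of $S$. Thus $P[S]=k_{\ge t}$ and $P[\bar S]=c_{\ge t}$. Put $V=(C,F^{t-1},M)$.

The observation of the terminal is a function of $(C,P,k'_{\ge t})$, and $S$ is uniform and independent of this triple. Since $C$ contains $\Lambda_{<t-1}$, Lemma \ref{le:protocol}(i) gives
\[
q-H(S|P,V)\le I(S;F^{t-1},M|C,P,k'_{\ge t})=I(S;F^{t-1}|C,P,k'_{\ge t})\le\Delta_{t-1}.
\]
Apply Marton's inequality for each value of $(P,V)$, and then Jensen's inequality. We obtain a uniform $S'$, independent of $(P,V)$, that differs from $S$ in an expected fraction $d\le\sqrt{\Delta_{t-1}/q}$ of the boxes. Consequently
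\begin{equation}\label{eq:close}
H(S',P[\bar S']\,|\,S,P[\bar S])\le qh(d)+qNd=\varepsilon.
\end{equation}

The hypothesis on the leakage gives
\[
H(P|S,P[\bar S],V)\ge H(k_{\ge t}|W,u,k_{<t},k',\bF)\ge qN-\varepsilon.
\]
By \eqref{eq:close}, we may replace $S$ by $S'$ on the left:
\begin{equation}\label{eq:half}
H(P[S']\,|\,S',P[\bar S'],V)\ge qN-\varepsilon.
\end{equation}
The triples $(S',P,V)$ and $(\bar S',P,V)$ have the same law, so \eqref{eq:half} also holds with $S'$ and $\bar S'$ exchanged. Dropping $P[S']$ from the conditioning in that version and adding \eqref{eq:half}, we get
\[
H(P|V)=H(P[\bar S']\,|\,S',V)+H(P[S']\,|\,S',P[\bar S'],V)\ge2qN-\varepsilon.
\]
The hypothesis on the leakage also gives
\[
H(k'_{\ge t}|P,V)\ge H(k'_{\ge t}|W,u,k,k'_{<t},\bF)\ge qN-\varepsilon.
\]
The pair $(P,k'_{\ge t})$ has $3qN$ bits. Hence, using Lemma \ref{le:protocol}(i) once more,
\begin{align*}
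I(M;\Lambda_{\ge t}|\Lambda_{<t},F^{t-1})&\le H(M|C,F^{t-1})-H(M|P,k'_{\ge t},C,F^{t-1})\\
&=I(M;P,k'_{\ge t}|C,F^{t-1})\\
&\le3qN-H(P,k'_{\ge t}|V)\le\varepsilon.
\end{align*}
By \eqref{eq:step}, $\Delta_t$ is negligible, which completes the induction.
\end{proof}

\underline{Completion of the Converse}: In cases 1 and 2 nobody observes $u$, so $I(\bF;k,k'|W,u)=I(\bF;k,k'|W)$. This is negligible by Lemma \ref{le:force}, and hence Lemma \ref{le:lock} applies. The pointer $z_r=z_{J-1}$ is independent of $(Y,\Lambda_{<r})$. Therefore
\[
H(L|Y,\bF)\ge H(z_r|Y,\Lambda_{<r},\bF)\ge n-I(\bF;\Lambda_{\ge r}|\Lambda_{<r})\ge n-\varepsilon.
\]
For large $N$ this contradicts Lemma \ref{le:force}. Thus $(\nu,\nu)\notin\cR_r$.

\subsection{Intuitive Justification}\label{ssec:int12}

The shared words $b$ close the obvious shortcut. Without knowing the order in a box, the holder of $Y$ could publish the sum of its two words. A terminal that knows $k$ would then read all the pointers $y_j$ at once. If the open words were private to $Y$, they would mask the key words. They are, however, almost entirely contained in $Z$, and so the sum would give the key words away.

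Long words are what force the pointers to be learned. Leaving a fraction $d$ of them uncertain can hide about $h(d)$ bits per box from the other terminal, but it puts about $Nd$ key bits per box in doubt. This trade can pay only when $d$ is exponentially small in $N$. An error that small survives the $r$ steps of Lemma \ref{le:lock}.

\section{Round Separation for Case 3}\label{sec:case3}

\subsection{Technical Proof}

\underline{Source Construction}: Use the variables of Section \ref{sec:case12} with $J=r$, and let $\omega$ be the number of bits in $W$. One terminal of $B$ observes $(Y,k',u)$, and the others observe $(Z,k,u)$. One terminal of $A\setminus B$ observes $W$, and the others observe $u$. Each of the four observations occurs, because $|B|\ge2$ and $|A\setminus B|\ge2$. Terminals outside $A$ observe constants. The target pair is $(R_A,R_B)=(\omega,2\nu)$.

\underline{Transmission and Key Generation}: During $J$ rounds, two terminals of $B$ exchange the pointers as before, except that each bit is added to the corresponding bit of $u$. Every terminal of $B$ then knows $(k,k',W)$. In round $J+1=r+1$, one of them sends $b$, masked by the rest of $u$. The transcript is $W\oplus u$.

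Set $K_A=W$ and $K_B=(k,k')$. All terminals of $A$ know $K_A$, which is independent of the transcript. The key $K_B$ is independent of $(W,u)$. Both keys are therefore perfectly secret.

\underline{Converse}: Suppose that the target is in $\cR_r$ for infinitely many $N$, and keep the earlier conventions. We have $H(K_B|\Lambda,\bF)=o(n)$ and $H(K_B|W,u,\bF)\ge2n\nu-o(n)$. Hence
\[
I(\bF;k,k'|W,u)=o(n).
\]
Likewise, $H(K_A|W,\bF)=o(n)$ and $H(K_A|\bF)\ge n\omega-o(n)$. Since $H(W)=n\omega$, it follows that
\begin{equation}\label{eq:silent}
I(\bF;W)=o(n),\qquad H(W|K_A,\bF)=o(n).
\end{equation}
By Lemma \ref{le:protocol}(i), each message of the terminal $i$ that observes $W$ satisfies
\[
I(F_{t,i};\Lambda|F^{t-1})=I(F_{t,i};W|F^{t-1})\le I(\bF;W)=o(n).
\]
All hypotheses of Lemma \ref{le:lock} now hold. Since $r=J$, it gives
\[
H(W|u,\bF)\ge H(b_J|\Lambda_{<J},\bF)\ge nN-\varepsilon.
\]
But a terminal that observes only $u$ recovers $K_A$. Lemma \ref{le:protocol}(ii) and \eqref{eq:silent} therefore give $H(W|u,\bF)=o(n)$, a contradiction for large $N$. This completes the proof of Proposition \ref{pr:rounds}.

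\subsection{Intuitive Justification}

The two excluded terminals play different roles. The holder of $W$ knows every pointer, but its whole observation is needed for the SK, so it must stay silent. The holder of $u$ supplies a mask that hides the discussion within $B$ from the eavesdropper, but not from the excluded coalition. If the two were one terminal, that terminal could publish $W\oplus u$ in the first round. This illustrates why the SK-PK model of \cite{ZLLW14} needs no interaction.

\section{Entropy Separation}\label{sec:entropy}

In this section we prove Proposition \ref{pr:twins}. All lower-case source variables are independent uniform bits unless stated otherwise, and terminals outside $A\cup B$ observe constants. In each case, source I has the rectangular region. Its outer bounds follow from
\begin{equation}\label{eq:single}
R_A\le H(X_i|X_{A^c})\qquad(i\in A)
\end{equation}
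and the same bound for $B$, which are consequences of Lemma \ref{le:protocol}(ii).

For source II we use the monotonicity of total correlation under public messages (cf.\ \cite{CMS02}). Let $U_1,\dots,U_q$ and $T$ be functions of the $n$-block source. For an initial segment $G$ of the list of messages, put
\[
\Phi(G)=\sum_{j}H(U_j|T,G)-H(U_1,\dots,U_q|T,G)=\sum_{j\ge2}I(U_j;U_{<j}|T,G).
\]
The next message $M$ changes $\Phi$ by
\begin{equation}\label{eq:mono}
I(M;U_1,\dots,U_q|T,G)-\sum_jI(M;U_j|T,G).
\end{equation}
By Lemma \ref{le:protocol}(i), this is nonpositive if the observation of the sender is a function of some $(U_j,T)$.

\underline{Case 1}: Give $X$ to the terminals in $A\cap B$, $Y$ to those in $A\setminus B$, and $Z$ to those in $B\setminus A$, where
\begin{align*}
\text{I:}\quad&X=(e_1,e_2),& Y&=(e_1,e_3),& Z&=(e_2,e_3);\\
\text{II:}\quad&X=(x_1,w),& Y&=(x_2,w),& Z&=(x_1\oplus x_2,w).
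\end{align*}
These are the dyadic and triadic distributions of \cite{JC17}, which are also used in \cite{Sun20}. For three terminals, their regions follow from \cite[Theorem 4]{YN04}. In both sources, each of $X,Y,Z$ has entropy 2, and any two or three of them have entropy 3.

Source I achieves $(1,1)$ with the keys $e_1$ and $e_2$. Source II achieves $(1,0)$ with key $x_1$ when $x_1\oplus x_2$ is published, and $(0,1)$ with key $x_1$ when $x_2$ is published. For its converse, take $(U_1,U_2,U_3)=(X^n,Y^n,Z^n)$ and $T=w^n$. The bit $w$ is known outside $A$ and outside $B$. Hence \eqref{eq:mono} and \eqref{eq:basic} give
\[
n\ge\Phi(\bF)\ge H(K_A|w^n,\bF)+H(K_B|w^n,\bF)-o(n)\ge n(R_A+R_B)-o(n).
\]

\underline{Case 2}: Split $A$ into nonempty classes 1 and 2, and $B$ into nonempty classes 3 and 4. Terminals in one class have the same observation. In source I, every pair of classes shares a bit, and one further bit is common to all four. In source II, class $i$ observes $x_i$ and the three bits $w_j$ with $j\ne i$, where $x_4=x_1\oplus x_2\oplus x_3$. In both sources, any one, two, three or four classes have entropy $4$, $6$, $7$ or $7$, respectively.

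Source I achieves $(1,1)$ without discussion. Source II achieves $(1,0)$ with key $x_1$ when $x_3$ and $x_4$ are published, and $(0,1)$ symmetrically. For its converse, let $U_1,\dots,U_4$ be the observations of the classes, and let $T=(w_1^n,\dots,w_4^n)$, which is known to the coalition outside each group. Then
\[
n\ge\Phi(\bF)\ge I(U_1;U_2|T,\bF)+I(U_3;U_4|T,\bF)\ge n(R_A+R_B)-o(n).
\]

\underline{Case 3}: Let $B=\{1,\dots,p\}$ and $u=(u_1,\dots,u_p)$. One terminal of $A\setminus B$ observes $Z$, and the others observe $u$. For $i\in B$, let
\begin{align*}
\text{I:}\quad&X_i=(a_i,e,u),& Z&=(a_1,\dots,a_p);\\
\text{II:}\quad&X_i=(x_i,w,u),& Z&=(w,x_1\oplus x_2,\dots,x_1\oplus x_p).
\end{align*}
In both sources $Z$ and $u$ are independent with entropy $p$ each. For nonempty $U\subseteq B$, both have $H(X_U)=|U|+1+p$ and $H(X_U,Z)=2p+1$. The entropy vectors are thus equal.

Source I achieves $(p,1)$ with $K_A=u$ and $K_B=e$, when each $i\in B$ publishes $a_i\oplus u_i$. Source II achieves $(1,1)$ with $K_A=u_1$ and $K_B=x_1$, when $w\oplus u_1$ and all $x_1\oplus x_i$ are published. It achieves $(p,0)$ with $K_A=u$, when $x_1$, $w\oplus u_1$ and $x_i\oplus u_i$ for $i\ge2$ are published. Discarding keys and time sharing give the stated regions as inner bounds.

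For the converse for source II, \eqref{eq:single} gives $R_B\le1$. Take $U_i=X_i^n$ for $i\in B$ and $T=(w^n,u^n)$, and consider
\[
\Psi(G)=I(X_B^n;Z^n|G)+\Phi(G).
\]
By \eqref{eq:mono}, a message from any terminal other than the holder of $Z$ increases neither term. A message $M$ from the holder of $Z$ decreases the first term by $I(M;X_B^n|G)$. It increases the second by at most $I(M;X_B^n|T,G)$, which is no larger because $T$ is a function of $X_B^n$. Thus $\Psi$ never increases, and its initial value is $np$. Since $T$ is known to the coalition outside $B$, \eqref{eq:basic} gives
\[
np\ge\Psi(\bF)\ge nR_A+(p-1)nR_B-o(n).
\]
This completes the proof of Proposition \ref{pr:twins}.

\section{Conclusion}\label{sec:conclusion}

We have classified key structures by the number of rounds they need over all finite sources, when each key is concealed from the coalition outside its group. One round suffices for a single group and for two nested groups that differ in one terminal, and exactly these structures have regions determined by entropies. For every other structure, each additional round helps for some source. Our sources depend on $r$, and the proof gives only a small loss of rate. We have not determined how large the loss can be, or whether one fixed finite source can gain from every additional round in these models.

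\appendix
\vspace{8mm}
\noindent{\Large\textbf{Appendix}}

\section{Proof of Lemma \ref{le:protocol}}\label{app:a}

Fix the observations $x_{[m]}^n$ and a transcript $f^t$. The event $F^t=f^t$ is an intersection of $m$ events, the $i$-th of which involves only $\Omega_i$ and is specified by $(x_i^n,f^t)$. Hence, given $(X_{[m]}^n,F^t)$, the variables $\Omega_i$ are independent, and the law of $\Omega_i$ depends only on $(X_i^n,F^t)$. This proves (i).

For (ii), choose $j\in A\setminus\{i\}$. Apply \eqref{eq:basic} with $T=(X_i^n,\bF)$, $U=\Omega_i$ and $V=(X_j^n,\Omega_j)$. The mutual information term vanishes by the preceding paragraph, and the two entropy terms are $o(n)$ by Fano's inequality.

\section{Proof of Lemma \ref{le:bin}}\label{app:b}

Fix $\delta>0$ and a sufficiently small typicality parameter. Consider the list of tuples that are jointly typical with $T^n$ and have bin indices $\beta_I$. With probability tending to one, $(X_I^n,T^n)$ is typical, so that $X_I^n$ is on the list. Given such a realization, the expected number of listed tuples that differ from it exactly in the components $U$ is at most $2^{n(H(X_U|X_{I\setminus U},T)-\sigma(U)+\delta)}$. The hypothesis, applied to $I\setminus U$, gives
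\[
H(X_U|X_{I\setminus U},T)-\sigma(U)\le H(X_I|T)-\sigma(I)+\gamma.
\]
Summing over $U$ and applying Jensen's inequality to the logarithm of the list size, we obtain
\[
H(X_I^n|\beta_I,T^n,\cC)\le n\big(H(X_I|T)-\sigma(I)+\gamma+\delta\big)+o(n).
\]
Since $H(\beta_I|T^n,\cC)=nH(X_I|T)-H(X_I^n|\beta_I,T^n,\cC)$ and $\delta$ is arbitrary, the lemma follows.

\end{document}
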